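# Learning to Take Turns in the Santa Fe Bar Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** repeated games, learning, anonymity, fairness, symmetry breaking, lower bounds

## Abstract

In their simulations of the Santa Fe bar problem, Greenwald, Mishra, and Parikh found a tension between fair outcomes and stable attendance. This paper determines how fast a learning algorithm can deliver both. The $N$ players run a common algorithm with independent private randomness. They know $N$ and the capacity $c$, and they observe past attendance. We assume that $N$ is large and that $c/N$ is bounded away from 0 and 1.

Play has *settled* once the bar is exactly full in every later week and each player attends with long-run frequency $c/N$. Let $q=N/\gcd(c,N)$, and let $m$ be the least integer with $m^m\ge q$. We prove that the optimal expected settling time is $\Theta(m\log((\log N)/m))$. When $c$ and $N$ are coprime, this is

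$$\Theta\left(\frac{\log N\,\log\log\log N}{\log\log N}\right).$$

The lower bound allows unlimited memory and computation. The matching algorithm assumes that the players follow it, and is not claimed to be an equilibrium of the repeated game.

## 1 Introduction

The *Santa Fe bar problem* (SFBP), due to Arthur [2], runs as follows.

> *Each week, $N$ people choose separately whether to visit a bar with $c$ seats. A visit is better than staying home if at most $c$ people come, and worse otherwise. They cannot talk to one another, and only the number who came is announced.*

Greenwald, Mishra, and Parikh [9] studied the obstacles to rational learning in this game, and then simulated several boundedly rational algorithms. With identical players, the algorithms were fair: everyone attended with probability close to $c/N$. Such play, however, leaves fluctuations of order $\sqrt N$ in attendance. With varied payoffs, attendance was steadier, but the seats went to a class of regulars. Faster learning rates also reduced the variance, and the authors suggested that fairness is then recovered in the long run. We ask how far such improvements can go. The ideal outcome is a rota that fills the bar exactly and treats everyone equally. How soon can it be learned?

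Players numbered $1,\dots,N$ could rotate from the first week. But the players of [9] are anonymous, and numbering them takes $\Omega(N/\log N)$ weeks. Indeed, there are $(N+1)^t$ histories of length $t$, and each leads to a numbering with probability at most $N!/N^N$.

A numbering is not needed. If $c=3N/5$, the players can form five equal groups and send three each week. To form a group, players volunteer at random, read their number from the attendance, and correct the error by volunteering or withdrawing at random. Each correction replaces the error by roughly its square root, so $O(\log\log N)$ weeks suffice.

When $c$ and $N$ are coprime, equal groups are of no use. We show that the optimal algorithm then forms about $\log N/\log\log N$ groups and stops correcting each one after about $\log\log\log N$ weeks. Our main result is that both factors are unavoidable. For large $N$, with $c/N$ bounded away from 0 and 1, we obtain the following bounds.

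| Capacity | Allowed error in each player's frequency | Optimal expected settling time |
|---|---|---|
| $c/N$ a fixed fraction | $0$ | $\Theta(\log\log N)$ |
| $c$ coprime to $N$ | $0$ | $\Theta\left(\frac{\log N\log\log\log N}{\log\log N}\right)$ |
| all but $o(N)$ values of $c$ | $N^{-a}$, for fixed $a>0$ | $\Theta\left(\frac{\log N\log\log\log N}{\log\log N}\right)$ |

### 1.1 Overview

Section 2 proves the lower bound (Theorem 2.1). Fairness requires many linearly independent sets of exactly $c$ players, and we show that the work of correcting these sets cannot be shared among them. Section 3 gives the algorithm (Theorem 3.1) and combines the two bounds.

The conflict between fairness and efficiency in SFBP was taken up by Farago, Greenwald, and Hall [8], who redesign the game. We leave the game unchanged and optimize over symmetric strategies, in the spirit of Crawford and Haller [6]. For resources that hold one user at a time, Park and van der Schaar [12] obtain exact turn-taking. Cigler and Faltings [5] use a common signal to obtain approximate fairness in polynomial time. See [14] for recent work on symmetry breaking over shared channels.

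The correction procedure above is that of Even-Dar and Mansour [7], who balance two links in $O(\log\log N)$ rounds without regard to turn-taking. Doubly logarithmic lower bounds are known for a particular load-balancing protocol [3] and for searching a random table [13]. We know of no earlier bound, upper or lower, that determines the time needed for turn-taking in SFBP.

Our construction of rotas borrows two ideas. Håstad [10] and Alon and Vũ [1] use Hadamard matrices to force very large ratios with few linear equations. Cherkashin and Petrov [4] encode an arbitrary integer through doubling relations among several copies of each set. The rank estimate in Lemma 2.2 is a standard argument of Odlyzko's type [11].

## 2 Theoretical Implications

This section defines the settling time and bounds it from below for every anonymous algorithm.

### 2.1 Formalization

Let $s_n^t=1$ if player $n$ attends in week $t$, and $s_n^t=0$ otherwise. The attendance is $s^t=\sum_n s_n^t$, and the history is $h^t=(s^1,\dots,s^t)$. As in [9], a visit pays $\alpha_n\in(0,1)$ if $s^t\le c$ and $\alpha_n-1$ otherwise, while staying home pays 0. The pure Nash equilibria are thus the profiles with attendance $c$. Write $\rho=c/N$.

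**Definition 2.1** *An* anonymous algorithm *is a measurable function $g$, which may depend on $N$ and $c$. The players draw independent uniform seeds $\omega_n\in[0,1]$ and play $s_n^t=g(h^{t-1},\omega_n)$.*

A seed can encode all of a player's coin flips and trembles, as well as a value $\alpha_n$ drawn from a common distribution. She can reconstruct her past actions and payoffs from her seed and the history. The definition therefore covers the additive and multiplicative algorithms of [9], informed or naive, started from common weights. The lower bound also holds with a public random signal, by conditioning on the signal.

**Definition 2.2** *Play is* $\delta$-fair *if $\limsup_{t\to\infty}\left|\frac1t\sum_{u\le t}s_n^u-\rho\right|\le\delta$ for every $n$. The* settling time *$T$ is the least $\tau\ge0$ such that $s^t=c$ for all $t>\tau$. We set $T=\infty$ if there is no such $\tau$ or if play is not $\delta$-fair.*

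Throughout the paper we fix $\gamma\in(0,1/2)$ and assume

$$\gamma\le\rho\le1-\gamma,\qquad 0\le\delta\le\gamma/2,\qquad N\ge N_0(\gamma). \tag{1}$$

Asymptotic estimates may depend on $\gamma$, but are uniform in $c$, $\delta$, and the algorithm. Logarithms are natural unless a base is shown.

**Definition 2.3** *For each of the intervals $[\rho-\delta,\rho]$ and $[\rho,\rho+\delta]$, take the least denominator of a fraction in it. Let $q^-$ be the smaller of these two numbers and $q^+$ the larger. Define*

$$m(q)=\min\{m\in\mathbb N:m^m\ge q\},\qquad F(q)=m(q)\log\frac{\log N}{m(q)}.$$

We have $2\le q^-\le q^+\le N$. If $\delta=0$, both equal $N/\gcd(c,N)$. Since $m(q)\sim\log q/\log\log q$, the ratio $(\log N)/m(q)$ tends to infinity uniformly for $q\le N$.

For the rest of this section, fix an algorithm and put

$$m=m(q^-),\quad L=\frac{\log N}{m},\quad k=\left\lceil\frac m{18}\right\rceil,\quad \tau=\left\lfloor\frac{m\log L}{200}\right\rfloor,\quad d=1+\tau+k.$$

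Note that $d=O(k\log L)=o(\log N)$.

### 2.2 Fair Schedules

The first lemma says that a fair schedule has large dimension, even if some players are ignored.

**Lemma 2.1** *Consider a play with $T\le\tau$, and let $Y_n=(s_n^t)_{t>\tau}$. An affine subspace that contains $Y_n$ for all but at most $\sqrt N$ players has dimension at least $k$.*

**Proof 2.1** Let the dimension be $\Delta$, and discard the players outside the subspace. If $\Delta=0$, attendance after week $\tau$ is always at most $\sqrt N$ or at least $N-\sqrt N$, which is impossible. So $\Delta\ge1$.

Put $r=\Delta+1$ and $\epsilon=\sqrt N/c$. We claim that $q^-\le((r+1)!)^6$. If $((r+1)!)^2\epsilon\ge1$, this follows from $\epsilon^{-3}\ge N$. Assume, then, that $((r+1)!)^2\epsilon<1$.

The sum of the remaining sequences, divided by $c$, has all its entries in $[1-\epsilon,1]$. By Carathéodory's theorem for cones, it equals $\sum_{i=1}^j a_iY_i$ after relabeling, where $a_i\ge0$, the $Y_i$ are linearly independent, and $j\le r$. Choose $j$ weeks on which these sequences form a nonsingular matrix $A$. Let $a^*$ solve $\sum_i a_i^*Y_i=1$ on those weeks.

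By Cramer's rule, each $a_i^*$ is an integer of absolute value at most $r!$, divided by $\det A$. Moreover, $|\det A|\le r!$ and $|a_i^*-a_i|\le r!\,\epsilon$. Hence $a_i^*>-1/r!$, which forces $a_i^*\ge0$.

In every week after $\tau$, the entry of $\sum_i a_i^*Y_i$ is a multiple of $1/\det A$. It lies within $(r+1)!\,\epsilon<1/r!$ of 1, so it equals 1. Average over weeks, along a subsequence on which all frequencies converge. This gives $\sum_i a_i^*f_i=1$ for numbers $f_i\in[\rho-\delta,\rho+\delta]$.

Thus $1/\sum_i a_i^*$ is a weighted average of the $f_i$. It is also a fraction with denominator at most $r\cdot r!$. This proves the claim, and it follows that $m\le6(r+1)\le18\Delta$. ∎

Let $\mathcal H$ be the set of the $(N+1)^\tau$ infinite histories with $s^t=c$ for all $t>\tau$. For $h\in\mathcal H$, let $p_h$ be the probability that the history is $h$ and play is $\delta$-fair. Then $\Pr[T\le\tau]=\sum_h p_h$.

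**Definition 2.4** *A history $h\in\mathcal H$ is* likely *if $p_h\ge\exp(-\log^2N)$.*

The other histories contribute at most $1/N$ in total.

For fixed $h$, let $X(\omega)=(g(h^{t-1},\omega))_{t\ge1}$. The sequences $X(\omega_1),\dots,X(\omega_N)$ are independent and identically distributed. On the event counted by $p_h$, they are the actual action sequences, and their sum is $h$. In the next two lemmas, probabilities refer to these independent sequences, without conditioning. We will use the bound $\Pr[\mathrm{Bin}(N,p)\ge x]\le(eNp/x)^x$, valid for $x>Np$.

**Lemma 2.2** *If $h$ is likely, there are weeks $t_1,\dots,t_k>\tau$ such that the values taken by $(X_{t_1},\dots,X_{t_k})$ with probability at least $2^{-k}N^{-3/4}$ affinely span $\mathbb R^k$.*

**Proof 2.2** Put $Y=(X_t)_{t>\tau}$, $\theta=N^{-3/4}$, and $r=\lceil\log^3N\rceil$. We first show that some affine subspace $W$ of dimension less than $r$ satisfies $\Pr[Y\notin W]<\theta$.

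Suppose there is none. Generate $N$ copies of $Y$ by drawing $N$ pairs of independent copies $(Y_n,Y_n')$ and choosing one from each pair by a fair coin. While the differences $Y_n-Y_n'$ drawn so far have rank below $r$, the next one raises the rank with probability at least $\theta$. If their final rank is at least $r$, the coins produce any specified sum with probability at most $2^{-r}$. Therefore

$$p_h\le2^{-r}+\Pr[\mathrm{Bin}(N,\theta)<r]\le2^{-r}+e^{-N^{1/4}/8},$$

and $h$ is not likely. So $W$ exists.

Take the largest $j\le k$ for which there are weeks $t_1,\dots,t_j>\tau$ such that the values of $(X_{t_1},\dots,X_{t_j})$ with probability at least $2^{-j}\theta$ affinely span $\mathbb R^j$. The value $j=0$ qualifies. Suppose that $j<k$.

For $t>\tau$, consider the values of $(X_{t_1},\dots,X_{t_j},X_t)$ with probability at least $2^{-j-1}\theta$. Their projections affinely span $\mathbb R^j$. By maximality, the values themselves do not affinely span $\mathbb R^{j+1}$. They therefore lie on the graph of an affine function $f_t$, and

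$$\Pr[X_t\ne f_t(X_{t_1},\dots,X_{t_j})]\le\theta.$$

Choose fewer than $r$ coordinates that determine a point of $W$. Let $W'\subseteq W$ be defined by the equations $y_t=f_t(y_{t_1},\dots,y_{t_j})$ for these coordinates $t$. Then $\Pr[Y\notin W']\le r\theta$. A point of $W'$ is determined by $y_{t_1},\dots,y_{t_j}$, so $\dim W'<k$.

By Lemma 2.1, the event counted by $p_h$ requires more than $\sqrt N$ players outside $W'$. This has probability at most $(erN^{-1/4})^{\sqrt N}$, so again $h$ is not likely. Hence $j=k$. ∎

### 2.3 The Noise in Attendance

For each likely $h$, fix weeks as in Lemma 2.2, and define vectors in $\mathbb R^d$ by

$$Z=(1,X_1,\dots,X_\tau,X_{t_1},\dots,X_{t_k}),\qquad z=(N,s^1,\dots,s^\tau,c,\dots,c).$$

The vector $z$ determines $h$, and $p_h$ is at most the probability that $N$ independent copies of $Z$ sum to $z$. Let $I$ consist of the first index and the last $k$ indices. On $I$, the vector $z$ does not depend on $h$.

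For a *pattern* $x\in\{0,1\}^d$, let $\lambda_x=N\Pr[Z=x]$. Define

$$V(R)=\operatorname{span}\{x:\lambda_x\ge R\},\qquad G=\mathrm{Id}+\sum_x\lambda_x\,xx^{\mathsf T},$$

$$\sigma_i^2=\min\{w^{\mathsf T}Gw:\ w_i=1,\ w_j=0\text{ for }j>i\}.$$

The number $\sigma_i$ measures the fresh noise in coordinate $i$. We have $\sigma_i\ge1$, $\sigma_1^2=N+1$, and $\prod_i\sigma_i^2=\det G$.

All these objects depend on $h$. However, the law of $(Z_1,\dots,Z_i)$, and hence $\sigma_i$, depends only on $z_1,\dots,z_{i-1}$. For $i\le\tau+1$, this holds because actions depend only on earlier attendance. For larger $i$, it holds because $z_1,\dots,z_{i-1}$ determine $h$.

**Lemma 2.3** *Let $h$ be likely.*

*(a) $p_h\le2^{2d^2}/(\sigma_2\cdots\sigma_d)$.*

*(b) Among likely histories with the same $z_1,\dots,z_{i-1}$ as $h$, the entry $z_i$ takes at most $3\sigma_i\log^3N$ values.*

*(c) If $e^{\sqrt{\log N}}\le R\le N^{1/6}$, then $V(R)$ projects onto $\mathbb R^I$, and $z\in V(R)+[0,2^{d+3}R]^d$.*

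**Proof 2.3** (a) Write $G=BB^{\mathsf T}$, where the columns of $B$ are the unit vectors and the vectors $\sqrt{\lambda_x}\,x$. The Cauchy–Binet formula expresses $\det G$ as a sum of at most $2^{d(d+1)}$ terms. By Hadamard's inequality, each nonzero term is at most $d^d\prod_{x\in\mathcal B}\lambda_x$, for a linearly independent set $\mathcal B$ of patterns. Some such set therefore satisfies

$$\prod_{x\in\mathcal B}\lambda_x\ge2^{-3d^2}\det G.$$

The pattern counts are distributed as independent Poisson variables with means $\lambda_x$, conditioned to total $N$. The conditioning event has probability at least $1/(e\sqrt N)$. Given the counts outside $\mathcal B$, at most one choice of the counts in $\mathcal B$ gives the sum $z$. A Poisson variable of mean $\lambda$ takes any one value with probability at most $\lambda^{-1/2}$. Hence

$$p_h\le e\sqrt N\,2^{3d^2/2}(\det G)^{-1/2}.$$

This implies (a), since $\sigma_1>\sqrt N$ and $d\ge2$.

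(b) Let $w$ attain the minimum defining $\sigma_i$. A sum of $N$ copies of $w\cdot(Z-\mathbb EZ)$ has variance at most $\sigma_i^2$. Each term is bounded by $\|w\|_1\le\sqrt d\,\sigma_i$. By Bernstein's inequality, the sum exceeds $\sigma_i\log^3N$ in absolute value with probability at most

$$2\exp(-(\log^3N)/\sqrt d)<\exp(-\log^2N).$$

Thus $|w\cdot z-N\,\mathbb E[w\cdot Z]|\le\sigma_i\log^3N$. This confines $z_i$ to an interval of length $2\sigma_i\log^3N$ determined by $z_1,\dots,z_{i-1}$.

(c) Each of the spanning values in Lemma 2.2 extends to a pattern with $\lambda_x\ge2^{-d}N^{1/4}\ge N^{1/6}$. This gives the first assertion.

The number of players whose patterns have $\lambda_x<R$ is binomial with mean at most $2^dR$. It exceeds $2^{d+3}R$ with probability at most $e^{-R}<p_h$. Some realization with sum $z$ therefore has at most $2^{d+3}R$ such players. All the other players contribute vectors in $V(R)$. ∎

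### 2.4 The Lower Bound

If play settles quickly, there is a scale $R$ at which $V(R)$ and $V(R^4)$ have nearly the same dimension. We show that many coordinates of $z$ must then hit a target of width about $R$, in the presence of noise at least about $R^2$.

**Theorem 2.1** *Under assumption (1), every anonymous algorithm satisfies*

$$\Pr\left[T\le F(q^-)/200\right]\le\exp\left(-\tfrac14\sqrt{\log N}\right).$$

**Proof 2.4** *Choosing a scale.* Put $R_j=\exp(4^j\sqrt{m\log N})$ and $j^*=\lceil2d/k\rceil$. Since $j^*\le5+0.18\log L$, we have $4^{j^*}\le1024L^{1/4}$. Also $\sqrt{m\log N}=(\log N)/\sqrt L$, so $R_{j^*}\le N^{1/6}$. Thus Lemma 2.3(c) applies at all these scales.

The spaces $V(R_j)$ decrease with $j$. Hence each likely history has an index $j<j^*$ such that, with $R=R_j$,

$$\dim V(R)-\dim V(R^4)\le k/2. \tag{2}$$

Choose such a $j$. Choose a basis of $V=V(R)$ consisting of patterns, and a basis of $V'=V(R^4)$ consisting of patterns with $\lambda_x\ge R^4$. Call $j$, together with these two bases, the *type* of the history. There are $2^{O(d^2)}$ types.

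Fix a type that occurs, and let $\mathcal Z$ be the set of its vectors $z$. For $z\in\mathcal Z$, let $b_i(z)$ be the number of values of coordinate $i$ among the members of $\mathcal Z$ that agree with $z$ before $i$. Choosing successive coordinates uniformly among the available values defines a probability distribution on $\mathcal Z$. Therefore

$$\sum_{z\in\mathcal Z}\ \prod_{i=2}^d\frac1{b_i(z)}=1. \tag{3}$$

*Coordinates with a narrow target.* Let $e_i$ denote the $i$th unit vector. For $i\notin I$, put

$$\eta_i=\operatorname{dist}\bigl(e_i,\ V+\operatorname{span}\{e_l:l>i,\ l\notin I\}\bigr)\in[0,1].$$

Since $V$ projects onto $\mathbb R^I$, the space $V$ and the vectors $e_i$ with $i\notin I$ together span $\mathbb R^d$. So exactly $d-\dim V$ of these $\eta_i$ are positive.

Adjoin the corresponding $e_i$ to the basis of $V$, in decreasing order of $i$. This multiplies the volume spanned by the basis by the product of the positive $\eta_i$. The volume starts at most $d^{d/2}$. It ends at least 1, because the vectors are integral and independent.

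Set $\eta_i=1$ for the last $k$ indices, and let $C=\{i\ge2:\eta_i>0\}$. We have shown that

$$|C|=k+d-\dim V,\qquad \prod_{i\in J}\eta_i\ge d^{-d/2}\quad\text{for all }J\subseteq C. \tag{4}$$

Suppose $z,z'\in\mathcal Z$ agree before $i$. Their difference vanishes on $I$, and by Lemma 2.3(c) it lies within distance $\sqrt d\,2^{d+3}R$ of $V$. Hence $|z_i-z_i'|\,\eta_i\le\sqrt d\,2^{d+3}R$, and

$$b_i(z)\le\sqrt d\,2^{d+4}R/\eta_i\qquad(i\in C). \tag{5}$$

*Coordinates with large noise.* Let $A$ be the matrix whose rows are the chosen basis of $V'$. Let $\beta_i$ be the distance from column $i$ of $A$ to the span of the earlier columns. Since $w^{\mathsf T}Gw\ge R^4\|Aw\|_2^2$ for all $w$,

$$\sigma_i\ge R^2\beta_i. \tag{6}$$

The set $P=\{i:\beta_i>0\}$ has $\dim V'$ elements. The product of the positive $\beta_i$ is the volume spanned by independent integer vectors, so it is at least 1. Each $\beta_i$ is at most $\sqrt d$. Consequently,

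$$\prod_{i\in J}\beta_i\ge d^{-d/2}\quad\text{for all }J\subseteq P. \tag{7}$$

*Combining the estimates.* Take $J=C\cap P$. By (2) and (4),

$$|J|\ge|C|+|P|-d\ge k/2.$$

Apply (4)–(7) to the indices in $J$, and Lemma 2.3(b) to the others. With Lemma 2.3(a), this gives, for every history of the fixed type,

$$p_h\prod_{i=2}^d b_i(z)\le2^{2d^2}\prod_{i=2}^d\frac{b_i(z)}{\sigma_i}\le2^{O(d^2)}(\log N)^{3d}R^{-k/2}.$$

By (3), the right side also bounds the sum of $p_h$ over the type. Summing over types and using $R\ge R_0$, we obtain

$$\Pr[T\le\tau]\le\frac1N+\exp\left(O(d^2+d\log\log N)-\frac k2\sqrt{m\log N}\right).$$

Finally, $d^2=O(km\log^2L)$ and $d\log\log N=O(k(\log\log N)^2)$. Both are $o(k\sqrt{m\log N})$, because $\sqrt{m\log N}=m\sqrt L\ge\sqrt{\log N}$. The theorem follows. ∎

## 3 Practical Implications

This section constructs a matching algorithm. Most players form a few groups whose sizes are only approximately right. The rest form a small reserve that makes up the difference each week.

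### 3.1 Rotas

We begin with the structure of the reserve.

**Definition 3.1** *An* $\epsilon$-ladder *is a collection of groups of positive integer size, arranged in nonempty levels $0,\dots,\ell$. Groups on level 0 have size 1. Each group on level $i+1$ has size at most $\epsilon$ times the total size of level $i$.*

**Lemma 3.1** *Let an $\epsilon$-ladder have total size $B$, and let $a$ be an integer with $\epsilon\le a/B\le1-\epsilon$. There is a random set of groups, always of total size $a$, that contains each group with probability $a/B$.*

**Proof 3.1** Put $p=a/B$, and let $B_i$ be the total size of level $i$. We choose groups from the top level down. Let $D_i$ be the size chosen from levels $i,\dots,\ell$, minus $p(B_i+\dots+B_\ell)$, with $D_{\ell+1}=0$. We maintain that $\mathbb ED_i=0$ and that $|D_i|$ is less than the largest size on level $i$.

Given $D_{i+1}$, let $p_i=p-D_{i+1}/B_i$. The ladder condition gives $p_i\in[0,1]$. Consider the polytope of fractional selections from level $i$ with total size $p_iB_i$. It contains the constant vector $p_i$, and each vertex has at most one fractional coordinate. Choose a random vertex whose mean is this constant vector. Round its fractional coordinate at random, preserving the mean.

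Then $D_i$ is the rounding error, so it has the required properties. Each group on level $i$ is chosen with probability $\mathbb Ep_i=p$. At the end, $D_0$ is an integer with $|D_0|<1$, so it is zero. ∎

**Definition 3.2** *A* $p$-rota with $M$ parts *consists of nonnegative real weights $w_1,\dots,w_M$ with sum 1 and a random set $S\subseteq\{1,\dots,M\}$. The set $S$ always has weight $p$, and $\Pr[j\in S]=p$ for every $j$.*

**Lemma 3.2** *Every fraction $p\in[\gamma/2,1-\gamma/2]$ with denominator $q$ has a $p$-rota with $O(m(q))$ parts.*

**Proof 3.2** We build a nearly fair selection and repair it by exchanging sets of equal weight. Weights are normalized at the end. Let $k$ be the power of two with $m(q)\le k<2m(q)$. Let $\ell=Ck$, where $C=C(\gamma)$ is a large integer.

*A nearly fair selection.* Take the $(\gamma/4)$-ladder with $\lceil8/\gamma\rceil$ groups of size $2^i$ on each level $i\le\ell$. Its total size is $B\ge2^\ell$. If $pB$ is an integer, Lemma 3.1 finishes the proof. Otherwise write $pB=a+v/q$, with integers $a$ and $0<v<q$.

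Since $q\le k^k$, we can double $q-v$ and $v$ together until the larger lies in $[k^k/2,k^k)$. Divide the results by $k^k$ to obtain $U$ and $V$. Take two copies of the ladder. Rescale them so that the groups on level $\ell_0=\ell-\log_2(8k)$ weigh $U$ in the first and $V$ in the second.

Use Lemma 3.1 to select the fraction $a/B$ of the first ladder and $(a+1)/B$ of the second. The selected fraction of the total weight is exactly

$$\frac{aU+(a+1)V}{B(U+V)}=p.$$

Each group is selected with probability within $1/B$ of $p$.

*Exchanges.* A top group of the heavier ladder weighs at least $4k$. Cut one such group into the following pieces, which for now are always selected together. Let $H$ be the Sylvester Hadamard matrix of order $k$. Its entries are $\pm1$, its first column consists of ones, and $H^{\mathsf T}H=k\,\mathrm{Id}$.

- Take pieces of weight $x_i=k^{-i}$, for $0\le i\le k$.
- Take pieces of weight $y_j=\sum_{i=1}^kH_{ji}x_i$, for $1\le j\le k$.
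- Write $U=\sum_{i=1}^ku_ix_i$ with integers $0\le u_i<k$. Let $u_{i,1},\dots,u_{i,\log_2k}$ be the bits of $u_i$, most significant first. With $U_0=0$, take pieces of weight $U_l=2U_{l-1}+\sum_iu_{i,l}x_i$, for $1\le l\le\log_2k$. The last one weighs $U$. Define pieces $V_l$ in the same way.

These are at most $4k$ pieces with weights in $[0,1]$, so they fit. The remainder forms one more piece. Call the pieces and the uncut groups *parts*, and let $w$ be their vector of weights. There are $O(\ell+k)$ parts.

We use the following identities among the weights.

1. The definitions of $y_j$, $U_l$, and $V_l$.
2. The identities $x_{i-1}=\sum_jH_{ji}y_j$, for $1\le i\le k$.
3. Each group on level $\ell_0$ equals the last piece $U_l$ or $V_l$, according to its ladder.
4. Each uncut group on level $i+1$ equals twice any group on level $i$ of its ladder.
5. All the pieces together equal an uncut top group of their ladder.

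Each identity is an integer vector $\xi$, called an *exchange*, with entries in $[-2,2]$ and $\xi\cdot w=0$. Each involves at most two of the original groups.

*The cost of a repair.* For a vector $f$, let $\|f\|$ be the least value of $\sum_\xi|t_\xi|$ over representations $f=\sum_\xi t_\xi\xi$. It is infinite if there is no representation. For each part $j$, put $f(j)=e_j-w_je_*$, where $*$ is the piece $x_0$, of weight 1. Every vector $\zeta$ with $\zeta\cdot w=0$ equals $\sum_j\zeta_jf(j)$. In particular, $\|\sum_j\xi_jf(j)\|\le1$ for each exchange.

We have $f(x_0)=0$. Identities 1 and 2 give $\|f(x_{i-1})-kf(x_i)\|\le k+1$, so $\|f(x_i)\|\le3$ by induction. Identity 1 then gives

$$\|f(y_j)\|\le3k+1,\qquad \|f(U_l)\|,\ \|f(V_l)\|\le k(3k+1).$$

By identity 3, the groups on level $\ell_0$ have $\|f(j)\|=O(k^2)$. By identity 4, moving down a level replaces a bound $K$ by $(K+1)/2$, and moving up replaces it by $2K+1$. Only $\log_2(8k)$ levels lie above $\ell_0$. Identity 5 handles the remainder piece. Thus $\|f(j)\|=O(k^3)$ for every part, with a constant independent of $\ell$.

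*The repair.* Take $r$ copies of the whole system and select independently in each. Let $\nu_j$ be the number of selected copies of part $j$. Each $\nu_j$ is binomial, with success probability in $[\gamma/4,1-\gamma/4]$. Fix $r=r(\gamma)$ so that $\Pr[2\le\nu_j\le r-2]\ge3/4$.

Let $\mathcal P$ be the convex hull of the vectors with entries in $\{0,\dots,r\}$ and weight $rp\sum_jw_j$. An exchange $\xi$ involves at most two original groups. So with probability at least $1/2$, both $\nu+\xi$ and $\nu-\xi$ are such vectors. Applying the exchange on this event, and using convexity, gives $\mathbb E\nu\pm\xi/2\in\mathcal P$. Hence $\mathbb E\nu+\zeta\in\mathcal P$ whenever $\|\zeta\|\le1/2$.

Take $\zeta=rp\mathbf 1-\mathbb E\nu$. Then $\zeta\cdot w=0$ and $|\zeta_j|\le r2^{-\ell}$, so

$$\|\zeta\|=O\bigl((\ell+k)\,r\,k^3\,2^{-\ell}\bigr).$$

This is at most $1/2$ if $C$ is large enough. Therefore $rp\mathbf 1\in\mathcal P$. Draw an integer vector in $\mathcal P$ with this mean, and select the prescribed number of copies of each part uniformly at random. The result is a $p$-rota with $O(k)$ parts. ∎

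### 3.2 The Learning Algorithm

A *pool* is a set of players whose size is public and whose members know that they belong to it. To recruit a group from a pool, candidates attend the bar while everyone else stays home. The attendance makes their number public.

**Lemma 3.3** *From a pool of $P\ge1$ players, one can recruit:*

*(a) a single player, in $O(1)$ expected weeks;*

*(b) a group of size in $[x/2,3x/2]$, where $8\le x\le P$, in $O(1)$ expected weeks;*

*(c) a group of size within $D$ of $x$, where $0\le x\le P$ and $4\le D\le N$, in $O\left(1+\log\frac{\log N}{\log D}\right)$ expected weeks.*

**Proof 3.3** For (a) and (b), let each member volunteer afresh each week, with probability $1/P$ or $x/P$ respectively. An attempt succeeds with probability at least $1/e$ in (a). By Chebyshev's inequality, it succeeds with probability at least $1/2$ in (b).

For (c), start with no candidates and correct as in [7]. If there are $y<x$ candidates, each other member joins with probability $(x-y)/(P-y)$. If $y>x$, each candidate leaves with probability $(y-x)/y$. The new count has mean $x$ and variance at most $|y-x|$.

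By Jensen's inequality, the expected absolute error after $j$ weeks is at most $N^{2^{-j}}$, from any starting point. For $j=\lceil\log_2(2\log N/\log D)\rceil$, this is at most $\sqrt D$. By Markov's inequality, each block of $j$ weeks succeeds with probability at least $1/2$. ∎

**Theorem 3.1** *Under assumption (1), there is an anonymous algorithm with $\mathbb ET=O(F(q^+))$. In the first $t$ weeks after its learning phase, every player's number of visits is within $\delta t+O(m(q^+))$ of $\rho t$.*

**Proof 3.4** Put $m=m(q^+)$ and $D=2^m$. Choose fractions $p^-\le\rho\le p^+$ within $\delta$ of $\rho$, with denominators at most $q^+$. Write $\rho$ as a convex combination of them. Place their rotas from Lemma 3.2 side by side, scaled in these proportions.

This gives $M=O(m)$ weights $w_j$ with sum 1, and a random set $S$ that always has weight $\rho$. Each $p_j=\Pr[j\in S]$ is within $\delta$ of $\rho$. Order the weights so that $w_M$ is largest.

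*The reserve.* Let $\ell=\lceil\log_2(4MD/\gamma)\rceil=O(m)$. Recruit $\lceil24/\gamma\rceil$ groups for each level $i=0,\dots,\ell$. Use Lemma 3.3(a) on level 0, and Lemma 3.3(b) with $x=2^{i+2}$ on the other levels. The result is a $(\gamma/2)$-ladder, formed in $O(m)$ expected weeks. Its total size $B$ is at least $4MD/\gamma$ and at most $2^{O(m)}=N^{o(1)}$. In particular, enough players are available at every step.

*The main groups.* For $j=1,\dots,M-1$, use Lemma 3.3(c) to recruit a group of size within $D$ of $w_j(N-B)$. Empty groups are allowed. The remaining players form group $M$. The pool is always large enough, because $w_M(N-B)\ge(N-B)/M\ge MD$. This step takes $O(m\log((\log N)/m))$ expected weeks and completes the learning phase.

*The lottery.* Write the size of group $j$ as $w_j(N-B)+\varepsilon_j$. Then

$$\sum_j\varepsilon_j=0,\qquad \sum_j|\varepsilon_j|\le2MD\le\gamma B/2.$$

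When the groups in $S$ attend, the number of seats left is the integer

$$a(S)=\rho B-\sum_{j\in S}\varepsilon_j.$$

Since $a(S)/B\in[\gamma/2,1-\gamma/2]$, Lemma 3.1 fills exactly these seats from the reserve. A member of main group $j$ attends with probability $p_j$. A member of the reserve attends with probability

$$\frac{\mathbb E\,a(S)}B=\rho-\frac1B\sum_j\varepsilon_j(p_j-\rho),$$

which is also within $\delta$ of $\rho$.

*The schedule.* We now have a lottery over unions of $O(m)$ groups, each union of size $c$. All group sizes are public, so the players can compute the same lottery. By Carathéodory's theorem, the same attendance probabilities can be obtained from $O(m)$ unions, with probabilities $y_i$.

In week $t$ after learning, send the first union that has so far been used fewer than $y_it$ times. One exists, since the counts total $t-1$. No count ever exceeds its quota $y_it$ by 1 or more. The deviations sum to zero, so their absolute values sum to $O(m)$. This proves the bound on visits. The bar is exactly full every week, and play is $\delta$-fair. ∎

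### 3.3 The Optimal Settling Time

For exact fairness, $q^-=q^+$, so the two theorems match at every capacity allowed by (1).

**Corollary 3.1** *Under assumption (1) with $\delta=0$, the optimal expected settling time of an anonymous algorithm is $\Theta(F(q))$, where $q=N/\gcd(c,N)$. It is $\Theta(\log\log N)$ for fixed $q$, and $\Theta(\log N\log\log\log N/\log\log N)$ for $q=N$.*

The result does not depend on demanding exact equality among the players.

**Corollary 3.2** *Let $Q=\min(N,\lceil1/\delta\rceil)$, with $Q=N$ if $\delta=0$. For all but at most $5NQ^{-1/3}$ of the capacities allowed by (1), the optimal expected settling time is $\Theta(F(Q))$. If $\delta\le N^{-a}$ for a fixed $a>0$, this is $\Theta(\log N\log\log\log N/\log\log N)$, with constants depending on $a$ and $\gamma$.*

**Proof 3.5** We always have $q^+\le N$. If $\delta>0$, each interval in Definition 2.3 contains a multiple of $1/\lceil1/\delta\rceil$. Hence $q^+\le Q$.

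At most $Q^{2/3}$ fractions in $(0,1)$ have denominator at most $Q^{1/3}$. Each is within $\delta$ of $c/N$ for at most $2\delta N+1\le5N/Q$ values of $c$. For all other capacities, $q^->Q^{1/3}$, and so

$$m(Q)/3\le m(q^-)\le m(q^+)\le m(Q).$$

Both $F(q^-)$ and $F(q^+)$ are then $\Theta(F(Q))$. Apply Theorems 2.1 and 3.1. ∎

After the learning phase, the algorithm plays a strict Nash equilibrium of the one-week game every week, and every player can predict the attendance exactly. This does not conflict with the negative result of [9], where beliefs about crowding may not depend on a player's own action. Here each player remembers her group and knows whether a seat has been left for her.

## 4 Conclusion

The fair outcomes of [9] can be made perfectly stable without names, fees, or any communication beyond attendance. For large $N$, with $c/N$ bounded away from 0 and 1, we have determined the time this takes up to a constant factor. For most capacities it is of order $\log N\log\log\log N/\log\log N$. No choice of update rule, learning rate, or memory improves on this order.

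The bounds are asymptotic and give no useful numerical estimate at $N=100$. The algorithm requires cooperation and public attendance figures. It remains open whether the same time is achievable in an equilibrium of the repeated game, or in the naive setting of [9], where players who stay home learn nothing. The lower bound applies to anonymous algorithms in both cases.
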